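# Exact posterior convergence rates in overfitted directed stochastic block models

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of communities in a network is rarely known, so Bayesian block models are usually given more labels than they need. Pati and Bhattacharya obtained near-optimal posterior convergence when this number is known, and proposed extending their result to the unknown case. We determine how far it extends under the customary priors. Consider a directed network with $n$ nodes and $k$ communities, fitted with uniform priors on the edge probabilities and a Dirichlet-multinomial prior on $K\le n/2$ labels. For $2\le k\le\min(K,\sqrt n)$, we show that the worst-case posterior convergence rate in mean squared error is, up to constants,
$$\frac{\log k}{n}+\frac{\min(K,k^2)^2}{n^2}.$$
The same formula holds, with $K=n$, for a Poisson prior on the number of labels and for the Chinese restaurant process. These two posteriors are therefore minimax up to $k\asymp(n\log n)^{1/4}$ and suboptimal beyond it. They can be inconsistent at $k\asymp\sqrt n$. The lower bound comes from a network with $k$ communities on which the posterior creates order $\min(K,k^2)$ singleton clusters.

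## 1 Introduction

The stochastic block model [12] describes a network through a partition of its $n$ nodes into $k$ communities and a matrix of connection probabilities between them. Its standard Bayesian version combines Dirichlet-multinomial labels with uniform connection probabilities [16]. Since $k$ is seldom available, one fits a generous number of labels, gives that number a Poisson prior [10, 15], or draws the partition from a Chinese restaurant process [14]. In each case the posterior is expected to discard superfluous clusters, as it can in finite mixtures [21].

The minimax mean squared error for the $n\times n$ matrix of edge probabilities is of order $k^2/n^2+\log k/n$ [8]. Pati and Bhattacharya [19] showed that the standard posterior converges at the rate $k^2\log(n/k)/n^2+\log k/n$ when $k$ is known and the probabilities stay away from $0$ and $1$; see also [11]. Evaluated at a generous number of labels, this bound gives no credit for the simplicity of the truth. They proposed showing that a prior on the number of communities yields the optimal rate adaptively for every $k$.

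Adaptation has since been obtained by changing the procedure. Gao, van der Vaart and Zhou [9] attain the minimax rate with a Gaussian working likelihood, an elliptical Laplace prior and a penalty of the form $\exp\{-D(k^2+n\log k)\}$. Ohn and Lin [17] obtain a near-optimal rate for a variational quasi-posterior. For the Bernoulli likelihood, the unknown-$k$ theory of [10] treats homogeneous models with two or three communities. That of [13] imposes diagonal dominance and truncates the prior at order $\sqrt n$ labels. To our knowledge, the worst-case rate of the customary posterior with an unknown, growing number of communities has not been determined.

We find this rate for directed networks with $2\le k\le\sqrt n$ communities, uniform priors on the connection probabilities, and a class of partition priors that includes the three choices above (with at most $n/2$ labels in the first). If the prior permits $K\ge k$ clusters, the rate is $\log k/n+\min(K,k^2)^2/n^2$. Thus no complexity penalty is needed for minimax estimation up to $k\asymp(n\log n)^{1/4}$, even with $n/2$ labels. Beyond that point, the extension proposed in [19] fails for these priors unless $K\lesssim\sqrt{n\log n}$.

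The lower bound uses an observation of Diaconis and Freedman [7], which also appears in [6]: a cell containing one binary observation costs nothing in marginal likelihood when its success probability equals the prior mean. In our setting the constant matrix $1/2$ is harmless. We instead construct $k$ communities that the data do not allow to be merged, and whose $k^2$ blocks cost more to keep than to break into single entries. This is the opposite of the merging of small communities studied in [18, 20].

For the upper bound, the usual prior mass calculation loses a factor $k^n$, which is too large to control the number of clusters. We remove it by averaging over relabellings of the nodes, as in the mixture bounds used for order estimation [4]; see also [5]. We then combine the change-of-measure argument of [1, 3] with new tests based on small submatrices, degrees and common neighbours.

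## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm of vectors and matrices. For an array $X$ of independent Bernoulli variables, a real array $v\neq0$ and $x>0$, Hoeffding's inequality gives
$$\mathbb P\{\langle X-\mathbb EX,v\rangle\ge x\|v\|\}\le e^{-2x^2}.\tag{1}$$

The affinity of two laws on a finite set is $\rho(P,P')=\sum_x\sqrt{P(x)P'(x)}$. It is multiplicative over products, does not decrease on passing to marginals, and is less than one unless $P=P'$. For Bernoulli laws with means $x$ and $y$ it is at most $e^{-(x-y)^2/2}$.

We repeatedly use the identity
$$\binom Nx\int_0^1y^x(1-y)^{N-x}\,dy=\frac1{N+1},\qquad x=0,\dots,N.\tag{2}$$
It says that a binomial count with a uniform success probability is uniformly distributed.

Positive constants $c,C,C'$ may vary between occurrences. They never depend on $n,k,K$ or the true parameter. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to such constants. All statements are for $n$ above a threshold that depends only on the fixed constants in their hypotheses.

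## 3 Stochastic block models with superfluous labels

As in [19], networks are directed and may have self-loops. Under $P_\theta$, the entries of the adjacency matrix $A\in\{0,1\}^{n\times n}$ are independent with means $\theta_{il}$. For a partition $z$ of $[n]$, a *block* is a product of two of its clusters. The set $\Theta_k$ consists of all $\theta\in[0,1]^{n\times n}$ that are constant on the blocks of some partition with at most $k$ clusters. We write $P_0$ and $\mathbb E_0$ for probability and expectation under the true parameter $\theta^0$.

Let $J(z)$ be the number of clusters of $z$, and $m(z)$ the number with at least two nodes. The *profile* of $z$ is the multiset of its cluster sizes.

The prior $\Pi$ draws $z$ from an exchangeable law $p$, and assigns independent $U(0,1)$ values to the blocks of $z$. We call these values $Q_{rr'}$. Let $M_z$ be the resulting law of $A$ given $z$, let $M=\sum_zp(z)M_z$, and let $\Pi_n(\cdot\mid A)$ be the posterior. Write $q(\nu)$ for the prior probability of the profile $\nu$.

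Fix $a\ge1$. We call $p$ *regular with capacity $K\in[n]$* if $p(J\le K)=1$ and there is a number $W\ge e^{-an}$ such that
$$Wn^{-aj}\le q(\nu)\le W\Big(\frac{an}{j}\Big)^jn^{am},\qquad p(J>n/2)\le Wn^{-n/a}.\tag{3}$$
The bounds on $q(\nu)$ are required for every profile with $j\le K$ parts, $m$ of which exceed one. There are at most $n^m$ such profiles, so
$$p\{J(z)=j,\ m(z)=m\}\le W\Big(\frac{an}{j}\Big)^jn^{(a+1)m},\qquad p(J\le j)\le Wn^{(a+5)j}.\tag{4}$$

The following lemma verifies regularity for the customary priors. In a Dirichlet-multinomial prior with $L$ labels, the nodes draw labels independently from a $\mathrm{Dirichlet}(\alpha_1,\dots,\alpha_L)$ probability vector. We assume that all $\alpha_r$ lie in a fixed interval $[\alpha_-,\alpha_+]\subset(0,\infty)$.

**Lemma 3.1.** *The following priors are regular, with $a$ depending only on their fixed hyperparameters.*

1. *The Dirichlet-multinomial prior with $K\le n/2$ labels. Its capacity is $K$.*
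2. *Its mixture over a number of labels $L\in[K]$, where $K\le n/2$ and $\mathbb P(L=j)\ge n^{-bj}$ for all $j\le K$ and a fixed $b$. Its capacity is $K$.*
3. *Its mixture over a fixed zero-truncated Poisson law for $L$, and the Chinese restaurant process with fixed concentration $\vartheta$. Both have capacity $n$.*

*Proof.* Put $g_\alpha(x)=\Gamma(x+\alpha)/\{\Gamma(\alpha)\,x!\}$. Then $g_\alpha(0)=1$, $g_\alpha(1)=\alpha$, and $\alpha/x\le g_\alpha(x)\le(ex)^\alpha$ for $x\ge1$. Also $g_\alpha(n)\le2^{n+\alpha}$, because $\sum_xg_\alpha(x)2^{-x}=2^\alpha$.

In case 1, the vector of label counts $(n_1,\dots,n_K)$ has probability $W\prod_rg_{\alpha_r}(n_r)$, where $W=1/g_{\sum_r\alpha_r}(n)\ge e^{-Cn}$. For a count vector with profile $\nu$, this probability lies between $W(\alpha_-/n)^j$ and $W\alpha_+^{j-m}(en)^{\alpha_+m}$. The number of such vectors is between $1$ and $\binom Kjn^m\le(en/j)^jn^m$. This proves (3).

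In cases 2 and 3 take $W=1$, so that the upper bound on $q(\nu)$ is automatic. For the mixtures, keeping only $L=j$ gives
$$q(\nu)\ge\mathbb P(L=j)\,(en)^{-j\alpha_+}(\alpha_-/n)^j\ge n^{-Cj}.$$
For the Chinese restaurant process, Ewens' formula gives $q(\nu)\ge g_\vartheta(n)^{-1}\vartheta^j/(n^jj!)\ge n^{-Cj}$.

It remains to check the tail condition in case 3. For the mixture, $J\le L$. For the Chinese restaurant process, $J$ is a sum of independent Bernoulli variables with total mean at most $C\log n$. In both cases $p(J\ge t)\le(C\log n)^t/t!$, so $p(J>n/2)\le n^{-n/3}$. ∎

We next bound the marginal likelihood from below. A *relabelling* of a matrix applies one permutation to both its rows and its columns. Let $\bar P$ be the average of $P_{\theta'}$ over the $n!$ relabellings $\theta'$ of $\theta^0$.

**Lemma 3.2.** *If $\theta^0$ is constant on the blocks of a partition $z$ with cluster sizes $n_r$, then for every $A$,*
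$$M_z(A)\ge P_0(A)\prod_{r,r'}(n_rn_{r'}+1)^{-1}.\tag{5}$$
*Blocks consisting of one entry at which $\theta^0=1/2$ may be omitted from the product. If $p$ is regular with capacity $K$, $\theta^0\in\Theta_k$ and $2\le k\le\min(K,\sqrt n)$, then for every $A$,*
$$M(A)\ge Wn^{-(a+3)k^2}\bar P(A),\qquad M(A)\ge e^{-Cn\log k}P_0(A).\tag{6}$$

*Proof.* Since $\binom Nxy^x(1-y)^{N-x}\le1$, identity (2) gives (5) block by block. A one-entry block has marginal likelihood exactly $1/2$.

Let $z^0$ be a true partition and $\nu^0$ its profile. For $z^0$, the product in (5) is at least $n^{-3k^2}$. Given the profile $\nu^0$, the prior is uniform over the relabellings of $z^0$. Hence $M\ge q(\nu^0)n^{-3k^2}\bar P$, and the first bound follows from (3).

For the second bound, keep only $z^0$. Its prior probability is at least $q(\nu^0)k^{-n}\ge e^{-an}n^{-ak}k^{-n}$, and $k^2\log n\lesssim n\log k$ for $2\le k\le\sqrt n$. ∎

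## 4 Posterior convergence rates in overfitted block models

For $2\le k\le\sqrt n$, the minimax rate over $\Theta_k$ for the loss $n^{-2}\|\hat\theta-\theta^0\|^2$ is $\log k/n$. Our main result identifies what the posterior adds to it. Below, $\hat\theta$ denotes either the posterior mean or a single posterior draw. For a draw, $P_0(\hat\theta\in B)$ means $\mathbb E_0\Pi_n(B\mid A)$.

**Theorem 4.1.** *Let $p$ be regular with capacity $K$, let $2\le k\le\min(K,\sqrt n)$, and put*
$$\epsilon_n^2=\frac{\log k}{n}+\frac{\min(K,k^2)^2}{n^2}.$$
*There are constants $c,C>0$, depending only on $a$, such that the following hold.*

*(a) For every $\theta^0\in\Theta_k$,*
$$\mathbb E_0\Pi_n\{n^{-2}\|\theta-\theta^0\|^2>C\epsilon_n^2\mid A\}\le n^{-2}.$$

*(b) For either choice of $\hat\theta$, there is $\theta^0\in\Theta_k$ with entries in $[1/2,3/4]$ such that*
$$P_0\{n^{-2}\|\hat\theta-\theta^0\|^2\ge c\epsilon_n^2\}\ge c.$$

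*(c) If $\theta^0\in\Theta_k$ satisfies $|\theta^0_{il}-1/2|\ge\delta>0$ for all $i,l$, then (a) holds with $\log k/n$ in place of $\epsilon_n^2$, and with $C$ depending also on $\delta$.*

**Remark 4.1.** Suppose $K\asymp n$. The posterior is minimax over $\Theta_k$ exactly when $k\lesssim(n\log n)^{1/4}$. For $k\asymp n^\gamma$ with $1/4<\gamma\le1/2$, its rate is $n^{4\gamma-2}$, whereas the minimax rate is $\log n/n$. For general $K$, the posterior is minimax simultaneously for all $2\le k\le\min(K,\sqrt n)$ exactly when $K\lesssim\sqrt{n\log n}$.

**Remark 4.2.** Part (a) does not require the probabilities to stay away from $0$ and $1$, while the examples in (b) satisfy that assumption of [19]. By (c), the extra term is due to probabilities near the prior mean $1/2$.

The next theorem explains the extra term. In the worst case, the posterior squares the number of communities, if the prior allows it.

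**Theorem 4.2.** *Fix $\gamma\in(0,1/2]$. Let $p$ be regular with capacity $K$, let $n^\gamma\le k\le\min(K,\sqrt n)$, and put $\kappa=\min(K,k^2)$. There are constants $c,C>0$, depending only on $a$ and $\gamma$, such that the following hold.*

*(a) For every $\theta^0\in\Theta_k$, we have $\mathbb E_0\Pi_n(J>C\kappa\mid A)\le n^{-2}$.*

*(b) There are $\theta^0\in\Theta_k$ with entries in $[1/2,3/4]$ and a set $S$ of $s\ge c\kappa$ nodes such that, as $n\to\infty$,*
$$\mathbb E_0\Pi_n\{\text{at least }0.9s\text{ nodes of }S\text{ are singletons}\mid A\}\to1.$$
*For this $\theta^0$ and either choice of $\hat\theta$, we have $P_0\{\|\hat\theta-\theta^0\|\ge s/50\}\to1$.*

In particular, if $K\asymp n$ and $k\asymp\sqrt n$, the mean squared error at this $\theta^0$ stays bounded away from zero with probability tending to one. Both theorems are proved in Section 5.

### 4.1 Geometry of networks generated from $\Theta_k$

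We construct a set of networks that is typical under $\theta^0\in\Theta_k$, and bound its probability under $M_z$. For $U\subseteq[n]$, let $A_U$ be the $U\times U$ submatrix of $A$, and let $M_z^U$ and $P_\theta^U$ be its laws. The law $M_z^U$ depends only on the restriction of $z$ to $U$.

Put $\tau=\sqrt n\log n$. Let $E(\theta^0)$ be the set of networks with the following properties.

- **(E1)** $M_z^U(A_U)\le n^{6|U|}P_0^U(A_U)$ for all $z$ and all nonempty $U$.
- **(E2)** Every in-degree and every out-degree is within $\tau$ of its $P_0$-mean.
- **(E3)** For all $i\ne i'$, the number of common out-neighbours $\sum_lA_{il}A_{i'l}$ is within $\tau$ of its $P_0$-mean.

There are at most $n^{2t}$ partitioned subsets of size $t$. By Markov's inequality, (E1) fails with probability at most $\sum_{t\ge1}n^{-4t}$. Applying (1) to the other two conditions gives
$$P_0\{E(\theta^0)^c\}\le3n^{-4}.\tag{7}$$

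Let $\bar E$ be the union of $E(\theta')$ over all relabellings $\theta'$ of $\theta^0$. This set is invariant under relabelling. In the next three lemmas, $z$ is any partition, $j=J(z)$ and $m=m(z)$.

**Lemma 4.3.** *For every nonempty $U$,*
$$M_z\{E(\theta^0)\}\le n^{3|U|}\rho(M_z^U,P_0^U).\tag{8}$$
*Moreover, $M_z(\bar E)\le n^{8j}e^{-c_0mj}$ for an absolute constant $c_0>0$. If all entries of $\theta^0$ are at distance at least $\delta$ from $1/2$, then also $M_z(\bar E)\le n^{4j}e^{-\delta^2j^2/2}$.*

*Proof.* Under (E1), we have $M_z^U(A_U)\le n^{3|U|}\{M_z^U(A_U)P_0^U(A_U)\}^{1/2}$. Summing over such submatrices proves (8). As $\theta'$ ranges over the relabellings, its $U\times U$ submatrix takes at most $k^{|U|}\le n^{|U|}$ values. The same argument therefore gives
$$M_z(\bar E)\le n^{4|U|}\max_{\theta'}\rho(M_z^U,P_{\theta'}^U).$$

Let $U$ contain every singleton and two nodes from each other cluster, so that $|U|\le2j$. The blocks of $A_U$ are independent under both laws, and at least $mj$ of them contain at least two entries. Two entries of one block have covariance $1/12$ under $M_z$ and are independent under $P_{\theta'}$. The product laws on $\{0,1\}^2$ form a compact set, so each such block has affinity at most $e^{-c_0}<1$. This proves the second claim.

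For the last claim, let $U$ contain one node from each cluster. Under $M_z$, the $j^2$ entries of $A_U$ are then independent fair coins. ∎

This lemma controls the number of clusters with two or more nodes. The next one controls singletons.

**Lemma 4.4.** *If $j\le n/2$, then*
$$M_z(\bar E)\le\Big(\frac{36\,k\,m^2\log^2n}{n}\Big)^{j-m}.$$

*Proof.* At least $n/2$ nodes are not singletons, so the largest cluster has $N\ge n/(2m)$ nodes. By (E2), on $\bar E$ the pair (in-degree, out-degree) of every node lies in a fixed set of at most $k(2\tau+1)^2\le9k\tau^2$ lattice points.

Condition on all entries except those between a singleton and the largest cluster. By (2), the numbers of edges from each singleton to this cluster, and from this cluster to each singleton, are independent and uniform on $\{0,\dots,N\}$. Each of the $j-m$ singletons therefore meets the degree requirement with conditional probability at most $9k\tau^2/N^2$, independently of the others. ∎

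Call a cluster *large* if it has at least $n/\log^2n$ nodes. The following volume argument bounds the number of large clusters. It is needed to obtain $\log k$ rather than a larger logarithm when $k$ is small.

**Lemma 4.5.** *Fix an integer $d\ge1$. If $z$ has at least $2d$ large clusters, then $M_z(\bar E)\le n^{(2-d/10)j}$.*

*Proof.* Choose one node from each cluster, and let $X_1,\dots,X_j$ be the corresponding rows of $A$. They use different rows of $Q$, so they are independent under $M_z$. Let $G_{uu'}$ be the inner product of the rows of $\theta^0$ belonging to true communities $u$ and $u'$. Relabelling does not change $G$. By (E3), on $\bar E$ there are true communities $u_1,\dots,u_j$ such that
$$|\langle X_i,X_{i'}\rangle-G_{u_iu_{i'}}|\le\tau\qquad\text{for all }i\ne i'.\tag{9}$$
Fix $u_1,\dots,u_j$, and fix $2d$ large clusters, of sizes $N_1,\dots,N_{2d}$. Let $f_i\in[0,1]^{2d}$ list the averages of $X_i$ over these clusters, and put $\eta=n^{-1/4}$.

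Reveal the rows in order. *Select* row $i$ if fewer than $d$ rows have been selected and $f_i$ is at distance at least $\eta$ from the span of the previously selected vectors $f_b$. Call row $i$ *exceptional* in either of two cases:

1. Fewer than $d$ rows were selected before it, and it is not selected.
2. Already $d$ rows were selected before it, and it satisfies (9) with each of them.

If (9) holds, at least $j-d$ rows are exceptional. We show that, given the preceding rows, each row is exceptional with probability at most $n^{-d/5}$.

In case 1, identity (2) shows that $f_i$ is uniform on $\prod_t\{0,1/N_t,\dots,1\}$. Add to it an independent uniform point of $\prod_t[0,1/N_t)$. This moves it by less than $\eta$, and the sum has density at most one on $[0,2]^{2d}$. The part of this cube within $2\eta$ of a subspace of dimension at most $d$ has volume at most $C_d\eta^d\le n^{-d/5}$.

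In case 2, let $y_t$ be $N_t$ times the connection probability from the $i$th cluster to the $t$th large cluster. Condition also on the other entries of that row of $Q$. Then $y$ has density at most $(\log^2n/n)^{2d}$, and $\|y\|\le n$. For a selected row $b$, the mean of $\langle X_i,X_b\rangle$ given $y$ is $\langle y,f_b\rangle$ plus a constant.

By (1), all $d$ inner products are within $\tau$ of these means, except with probability $2de^{-2\log^2n}$. Outside that event, being exceptional confines each $\langle y,f_b\rangle$ to a fixed interval of length $4\tau$. The selected vectors span a parallelepiped of $d$-dimensional volume at least $\eta^d$. So the projection of $y$ on their span lies in a set of volume at most $(4\tau/\eta)^d$, and its orthogonal component lies in a set of volume at most $(2n)^d$. The probability of being exceptional is at most
$$2de^{-2\log^2n}+\Big(\frac{4\tau}{\eta}\cdot2n\cdot\frac{\log^4n}{n^2}\Big)^d=2de^{-2\log^2n}+(8n^{-1/4}\log^5n)^d\le n^{-d/5}.$$

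Now sum over $u_1,\dots,u_j$ and over sets of $j-d$ exceptional rows. This gives $M_z(\bar E)\le(2k)^jn^{-d(j-d)/5}$. The result follows because $j\ge2d$ and $2k\le n^2$. ∎

We now average these bounds over the prior. For a set $B$ of partitions, put
$$\mu(B)=W^{-1}\sum_{z\in B}p(z)M_z(\bar E).$$
Fix $C_0=(2a+21)/c_0$ and $d=\lceil10(2a+15)\rceil$. Call $z$ *tame* if $m(z)\le C_0\log n$ and $z$ has fewer than $2d$ large clusters.

**Lemma 4.6.** *Let $p$ be regular and $\theta^0\in\Theta_k$. For every $j$,*
$$\mu\{J=j,\ z\text{ not tame}\}\le n^{-(a+7)j}.\tag{10}$$
*For each fixed $\beta\in(0,1)$, with $c_1=\min(1/a,\beta/3)$,*
$$\mu\{J=j\}\le n^{-c_1j}\qquad\text{whenever }j\ge kn^\beta.\tag{11}$$

*Proof.* If $z$ is not tame, Lemma 4.3 or Lemma 4.5 gives $M_z(\bar E)\le n^{-(2a+13)j}$. Together with (4), this proves (10).

For $j>n/2$, inequality (11) follows from the tail condition in (3). For $kn^\beta\le j\le n/2$, Lemma 4.4 and (4) bound the contribution of the tame partitions by
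$$\sum_{m\le C_0\log n}\Big(\frac{an}j\Big)^jn^{(a+1)m}\Big(\frac{36km^2\log^2n}{n}\Big)^{j-m}
\le e^{C\log^2n}\big(Cn^{-\beta}\log^4n\big)^{j-C_0\log n}.$$
Since $j\ge n^\beta$, this is at most $n^{-\beta j/2}$. Adding (10) completes the proof. ∎

## 5 Proofs of Theorems 4.1 and 4.2

*Proof of Theorems 4.1(a), 4.1(c) and 4.2(a).* Let $B$ be a set of partitions defined by their profiles. The function $A\mapsto\Pi_n(B\mid A)\mathbf 1_{\bar E}(A)$ is invariant under relabelling, so it has the same mean under $P_0$ and $\bar P$. Its mean under $M$ is $W\mu(B)$. By (6) and (7),
$$\mathbb E_0\Pi_n(B\mid A)\le3n^{-4}+n^{(a+3)k^2}\mu(B).\tag{12}$$
Take $B=\{J>Ck^2\}$ and apply (11) with $\beta=\gamma$. Since $J\le K$ almost surely, this proves Theorem 4.2(a).

For Theorem 4.1(a), put $J_*=\min\{K,C(k^2+\sqrt n)\}$ and
$$\mathcal S=\{z:\ J(z)\le J_*,\text{ and either }J(z)\le k^2\text{ or }z\text{ is tame}\}.$$
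Because $k^2+\sqrt n\ge kn^{1/4}$, we may use (11) with $\beta=1/4$. For $C$ large, inequalities (10)–(12) give
$$\mathbb E_0\Pi_n(\mathcal S^c\mid A)\le n^{-3}.\tag{13}$$

We next count $\mathcal S$. At most $k^{2n}$ partitions have $J\le k^2$. To specify a tame partition, first assign each node to one of the large clusters, to the singletons, or to a remainder. There are at most $(2d+1)^n$ choices. The remainder has at most $C_0n/\log n$ nodes, so it has at most $n^{C_0n/\log n}=e^{C_0n}$ partitions. Hence $\log|\mathcal S|\le Cn\log k$.

Put $x^2=C'(J_*^2+n\log k)$ with $C'$ large. For $z\in\mathcal S$, let $V_z$ be the span of $\theta^0$ and the matrices that are constant on the blocks of $z$. Its unit sphere has a $1/2$-net of size at most $5^{J_*^2+1}$. By (1), except on an event of $P_0$-probability at most $|\mathcal S|5^{J_*^2+1}e^{-2x^2}\le e^{-n}$,
$$\langle A-\theta^0,v\rangle\le2x\|v\|\qquad\text{for all }z\in\mathcal S\text{ and }v\in V_z.\tag{14}$$

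Let $H$ be the set of pairs $(\theta,A)$ with $\langle A-\theta,\theta^0-\theta\rangle>x\|\theta-\theta^0\|$. The second bound in (6), followed by (1) under $P_\theta$, gives
$$\mathbb E_0\Pi_n\{(\theta,A)\in H\mid A\}\le e^{Cn\log k}\int P_\theta\{(\theta,A)\in H\}\,\Pi(d\theta)\le e^{Cn\log k-2x^2}\le e^{-n}.\tag{15}$$
If $z\in\mathcal S$, (14) holds and $(\theta,A)\notin H$, then
$$\|\theta-\theta^0\|^2=\langle A-\theta,\theta^0-\theta\rangle+\langle A-\theta^0,\theta-\theta^0\rangle\le3x\|\theta-\theta^0\|.$$
Since $x^2\lesssim n^2\epsilon_n^2$, Theorem 4.1(a) follows from (13)–(15).

Under the hypothesis of (c), Lemma 4.3 and (4) give $\mu\{J=j\}\le n^{(a+9)j}e^{-\delta^2j^2/2}$. As $k^2\log n\lesssim n\log k$, inequalities (10) and (12) now give (13) with $J_*=C_\delta\sqrt{n\log k}$. The rest of the argument is unchanged. ∎

*Proof of Theorem 4.2(b).* We construct the network, bound its marginal likelihood from below using a partition with many singletons, and show that partitions with few singletons contribute much less.

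**The network.** Let $D$ be a large integer, to be chosen in terms of $a$ and $\gamma$. Put
$$t=\Big\lfloor\frac{\kappa^{1/4}}{2D}\Big\rfloor,\qquad h=Dt,\qquad\ell=t^2,\qquad s=h^2\ell.$$
Then $h^4=D^2s$. Since $n^\gamma\le\kappa\le n$, for large $n$ we have
$$\frac{\kappa}{32D^2}\le s\le\frac{\kappa}{16D^2},\qquad h^2+3\le k,\qquad s+3\le K,\qquad\ell\ge2n^{\gamma/3}.$$

Split the nodes into sets $S,T_1,T_2$ of size $s$ and a remainder $R$. Split $S$ into $h^2$ communities $S_u$, $u\in[h]^2$, each of size $\ell$. Give the nodes of $S_u$ the *type* $u$, and all other nodes the type $(0,0)$. For a node $i$ of type $(u_1,u_2)$, set
$$\theta^0_{il}=\begin{cases}\dfrac12+\dfrac{u_b}{4h},&l\in T_b,\ b=1,2,\\[2mm] \dfrac12,&l\in S\cup R.\end{cases}$$
Then $\theta^0\in\Theta_{h^2+3}\subseteq\Theta_k$. Its entries lie in $[1/2,3/4]$, and they equal $1/2$ on $S\times S$.

**The marginal likelihood.** Let $z^*$ consist of $T_1,T_2,R$ and the nodes of $S$ as singletons. At most $n^{3s}$ partitions share its profile, so $p(z^*)\ge Wn^{-a(s+3)-3s}$. In (5), the $s^2$ blocks inside $S\times S$ may be omitted. This leaves $6s+9$ factors, each at least $n^{-3}$. With $C_1=a+22$, we obtain
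$$M(A)\ge Wn^{-C_1s}P_0(A)\qquad\text{for every }A.\tag{16}$$

**Partitions with few singletons.** Let $B$ be the set of partitions in which more than $s/10$ nodes of $S$ are not singletons. Define
$$F=\Big\{A:\ \Big|\frac1s\sum_{l\in T_b}(A_{il}-\theta^0_{il})\Big|\le\frac1{16h}\text{ for all }i\in[n]\text{ and }b=1,2\Big\}.$$
By (1), $P_0(F^c)\le4ne^{-\ell/128}\to0$. We claim that, for a constant $c_3>0$ depending only on $\gamma$,
$$M_z\{E(\theta^0)\cap F\}\le n^{(3-c_3D^2)s}\qquad\text{for all }z\in B.\tag{17}$$

In each cluster of $z$, choose a largest subset of nodes of one type, and call it the *core*. Let $\Delta(z)$ be the number of nodes outside the cores.

Suppose first that $\Delta(z)\ge s/100$. Fix any $\theta$ that is constant on the blocks of $z$. All nodes $i$ in one cluster have the same vector $(s^{-1}\sum_{l\in T_b}\theta_{il})_{b=1,2}$. The true vectors of distinct types are at least $1/(4h)$ apart in the maximum norm. So at most one type in each cluster has its true vector at distance less than $1/(8h)$ from the common vector, and at least $\Delta(z)$ nodes are at distance at least $1/(8h)$.

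By (1), each of these nodes satisfies its conditions in $F$ with $P_\theta$-probability at most $e^{-\ell/128}$. The rows are independent under $P_\theta$. Integrating over $\theta$ gives $M_z(F)\le e^{-s\ell/12800}$, which implies (17) for large $n$.

Suppose next that $\Delta(z)<s/100$. At most $\Delta(z)$ clusters with two or more nodes have a one-node core. Hence at least $s/10-2\Delta(z)\ge s/20$ nodes of $S$ lie in cores of size at least two. Let $U\subseteq S$ be the union of these cores, and let $N_1,\dots,N_v\in[2,\ell]$ be their sizes. They are the clusters of $z$ restricted to $U$. Since $(\log x)/x\ge(\log\ell)/\ell$ on $[2,\ell]$ when $\ell\ge4$,
$$v\ge\frac{h^2}{20},\qquad\sum_{r=1}^v\log N_r\ge\frac{h^2}{20}\log\ell.\tag{18}$$

Under $P_0$, the entries of $A_U$ are independent fair coins. By (2), a block with $N$ entries has affinity
$$\rho_N=(N+1)^{-1/2}\sum_{x=0}^N\Big\{\binom Nx2^{-N}\Big\}^{1/2}.$$
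The Cauchy–Schwarz inequality with weights $1+(x-N/2)^2/N$ bounds the sum by $CN^{1/4}$, so $\rho_N\le CN^{-1/4}$. Also $\rho_N<1$ for each $N\ge2$. Hence $\rho_N\le N^{-c_2}$ for all $N\ge2$, with an absolute constant $c_2>0$. By (18),
$$\rho(M_z^U,P_0^U)\le\exp\Big(-2c_2v\sum_r\log N_r\Big)\le\ell^{-c_2h^4/200}\le n^{-c_2\gamma D^2s/600}.$$
Inequality (8) now proves (17), with $c_3=c_2\gamma/600$.

**The posterior.** Apply (11) to $\theta^0\in\Theta_{h^2+3}$ with $\beta=\gamma/3$. It covers every $j\ge s$, and its constant $c_1$ does not depend on $D$. Put $C_2=\lceil(C_1+2)/c_1\rceil$, and split $B$ according to whether $J>C_2s$. By (4), (11), (16) and (17),
$$\mathbb E_0\big[\Pi_n(B\mid A)\mathbf 1_{E(\theta^0)\cap F}\big]\le n^{C_1s}\Big\{\sum_{j>C_2s}n^{-c_1j}+n^{(a+5)C_2s}\,n^{(3-c_3D^2)s}\Big\}.$$
Choose $D$ so that $c_3D^2\ge C_1+(a+5)C_2+4$. The right side is then at most $2n^{-s}$. Thus $\mathbb E_0\Pi_n(B\mid A)\to0$, which is the first assertion.

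**The estimation error.** Consider the affine functional
$$\psi(\theta)=\sum_{i,l\in S}(2A_{il}-1)(\theta_{il}-1/2).$$
By the Cauchy–Schwarz inequality, $\psi(\theta)\le s\|\theta-\theta^0\|$. Condition on $A$ and on $z\notin B$. At least $0.81s^2$ of the terms are indexed by pairs of singletons. For those pairs, the $\theta_{il}$ are independent $\mathrm{Beta}(1+A_{il},2-A_{il})$ variables, so each term has mean $1/6$. Every other term is at least $-1/2$.

The conditional mean of $\psi(\theta)$ is therefore at least $(0.81/6-0.19/2)s^2=0.04s^2$. Chebyshev's inequality for the singleton terms gives $\psi(\theta)\ge0.02s^2$ with conditional probability $1-O(s^{-2})$. This proves the assertion for a posterior draw. For the posterior mean,
$$\psi(\hat\theta)\ge\{0.04-0.54\,\Pi_n(B\mid A)\}s^2,$$
which is at least $0.02s^2$ with probability tending to one. ∎

*Proof of Theorem 4.1(b).* If $\min(K,k^2)^2\ge2n\log k$, then $k\ge n^{1/4}$, and Theorem 4.2(b) with $\gamma=1/4$ applies. Otherwise it suffices to prove the lower bound $\log k/n$. This is the clustering rate of [8], and we include a proof for the directed model.

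We use $g$ candidate rows in $[1/2,3/4]^n$, with all pairwise squared distances equal to $(\log g)/60$. For $k\le4$, take $g=2$ constant rows, one of them equal to $1/2$. For $k\ge5$, take $g=\lfloor(k-1)/2\rfloor$, and choose $g$ disjoint sets of $\lfloor n/(2g)\rfloor$ nodes among the last $\lceil n/2\rceil$. The $u$th candidate equals $1/2$, raised on the $u$th set by the common amount that gives the stated distances. This amount tends to zero because $k\le\sqrt n$.

Choose the first $\lfloor n/2\rfloor$ rows of $\theta^0$ independently and uniformly from the candidates, and set all other rows to $1/2$. Every resulting matrix lies in $\Theta_k$. The Kullback–Leibler divergence between the laws of two candidate rows is at most $(\log g)/10$. By Fano's inequality for $g\ge3$, and Pinsker's for $g=2$, any randomized rule misidentifies a given row with probability at least $1/4$.

Apply this to the rule that picks the candidate nearest to each row of $\hat\theta$. With probability at least $1/8$, it misidentifies at least one eighth of the random rows. Each error contributes at least $(\log g)/240$ to $\|\hat\theta-\theta^0\|^2$. Since $\log g\asymp\log k$, some realization of $\theta^0$ satisfies the claim. ∎

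## 6 Discussion

Under regular partition priors and for $2\le k\le\min(K,\sqrt n)$, not knowing $k$ adds exactly the term $\min(K,k^2)^2/n^2$ to the worst-case rate. The loss does not come from a shortage of prior mass near the truth. It disappears if the likelihood is raised to the power $1/2$, by the argument of [2, 22]. Indeed, a block with $N$ entries and likelihood $f$ satisfies
$$\int\sqrt f\ \ge\ \frac{\int f}{\sqrt{\max f}}\ \ge\ \frac{\sqrt{\max f}}{N+1}.$$
The proof of Lemma 3.2 then gives $\int\sqrt{P_\theta(A)}\,\Pi(d\theta)\ge e^{-Cn\log k}\sqrt{P_0(A)}$. Since $\rho(P_\theta,P_0)\le e^{-\|\theta-\theta^0\|^2/2}$, the tempered posterior assigns expected mass at most $e^{Cn\log k-x^2/2}$ to $\{\|\theta-\theta^0\|>x\}$. With a Poisson prior and $k\asymp\sqrt n$, the tempered posterior is thus minimax while the ordinary posterior can be inconsistent. Within the ordinary Bayesian model, Theorem 4.1 offers another remedy for $k\le\sqrt n$: cap the number of labels at order $\sqrt{n\log n}$.

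Our lower bounds concern the worst case. By Theorem 4.1(c), the extra term requires edge probabilities close to the prior mean. The results do not cover priors with quadratic complexity penalties, such as that of [9], or hyperpriors on the law of the block probabilities. We have also treated only directed networks. Lemma 4.4 uses both the in-degree and the out-degree of a node, and the exact rate for undirected networks remains open.

## References

1. Barron, A. R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical report, University of Illinois.
2. Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.* 47.
3. Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2.
4. Cerqueira, A. and Leonardi, F. (2020). Estimation of the number of communities in the stochastic block model. *IEEE Trans. Inform. Theory* 66.
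5. Cerqueira, A., Leonardi, F. and Matias, C. (2026). Sharp penalization for stochastic block model order estimation. arXiv:2612.10641.
6. Csiszár, I. and Shields, P. C. (2000). The consistency of the BIC Markov order estimator. *Ann. Statist.* 28.
7. Diaconis, P. and Freedman, D. A. (1993). Nonparametric binary regression: a Bayesian approach. *Ann. Statist.* 21.
8. Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. *Ann. Statist.* 43.
9. Gao, C., van der Vaart, A. W. and Zhou, H. H. (2020). A general framework for Bayes structured linear models. *Ann. Statist.* 48.
10. Geng, J., Bhattacharya, A. and Pati, D. (2019). Probabilistic community detection with unknown number of communities. *J. Amer. Statist. Assoc.* 114.
11. Ghosh, P., Pati, D. and Bhattacharya, A. (2020). Posterior contraction rates for stochastic block models. *Sankhyā A* 82.
12. Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. *Social Networks* 5.
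13. Jiang, S. and Tokdar, S. T. (2021). Consistent Bayesian community detection. arXiv:2101.06531.
14. Kemp, C., Tenenbaum, J. B., Griffiths, T. L., Yamada, T. and Ueda, N. (2006). Learning systems of concepts with an infinite relational model. *Proc. AAAI*.
15. McDaid, A. F., Murphy, T. B., Friel, N. and Hurley, N. J. (2013). Improved Bayesian inference for the stochastic block model with application to large networks. *Comput. Statist. Data Anal.* 60.
16. Nowicki, K. and Snijders, T. A. B. (2001). Estimation and prediction for stochastic blockstructures. *J. Amer. Statist. Assoc.* 96.
17. Ohn, I. and Lin, L. (2021). Adaptive variational Bayes: optimality, computation and applications. arXiv:2109.03204.
18. Papamichalis, M. and Ruane, R. (2026). Evidence thresholds of collapsed structured block models. arXiv:2601.02828.
19. Pati, D. and Bhattacharya, A. (2015). Optimal Bayesian estimation in stochastic block models. arXiv:1505.06794.
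20. Peixoto, T. P. (2013). Parsimonious module inference in large networks. *Phys. Rev. Lett.* 110.
21. Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B* 73.
22. Walker, S. and Hjort, N. L. (2001). On Bayesian consistency. *J. R. Stat. Soc. B* 63.
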